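# GENERIC FEASIBLE SETS OF LINEAR EQUILIBRIUM CONSTRAINED PROBLEMS WITH A FIXED NUMBER OF VARIABLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study linear equilibrium constrained optimization problems with $n$ upper level variables, $m$ lower level variables and arbitrarily many inequality constraints. Birbil, Bouza, Frenk and Still proved that the feasible set is generically a finite union of $n$-dimensional polyhedra. For problems whose constraint polyhedron is bounded and contains no zero of the equilibrium mapping, we determine, for every $n$ and $m$, which piecewise linear (PL) types occur on an open set of data. They are exactly the compact PL $n$-manifolds $M$ for which $M\times[0,1]^{m-1}$ has a PL embedding in $\mathbb R^{n+m-1}$. If zeros are allowed, this condition remains sufficient, and the condition with $m$ in place of $m-1$ is necessary.

KEYWORDS. Equilibrium constraints, affine variational inequalities, genericity, piecewise linear manifolds, stability, universality.

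## 1. Introduction

A *linear equilibrium constrained optimization problem* (linear ECOP) minimizes a linear function over the solutions of a parametric affine variational inequality. With $z=(x,y)\in\mathbb R^n\times\mathbb R^m$ and $n,m\ge1$, it reads

$$\begin{array}{ll}\min & cz\\ \text{s.t.} & Az\le\alpha,\quad y\in K(x),\\ & F(z)(y'-y)\ge0\quad\forall y'\in K(x).\end{array}\tag{1.1}$$

Here $F(z)=Cz+\gamma$ and $K(x)=\{y: Bz\le\beta\}$, and inner products are written by juxtaposition. The matrix $A$ has rows $a_1,\dots,a_p$, and $B$ has rows $b_j=(b_j^1,b_j^2)$, $j=1,\dots,q$. Put
$$Q=\{z:Az\le\alpha,\ Bz\le\beta\},\qquad \mathcal N(z)=\operatorname{cone}\{b_j^2:b_jz=\beta_j\}.$$
The feasible set belonging to the data $P=(A,B,C,\alpha,\beta,\gamma)$ is
$$\mathcal F(P)=\{z\in Q:-F(z)\in\mathcal N(z)\}.\tag{1.2}$$
It is a finite union of convex polyhedra. A set of data is *generic* if it is open and its complement has measure zero.

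Birbil, Bouza, Frenk and Still [2, Theorem 3] showed that generically the polyhedra can be taken to have dimension $n$. This extended Still's analysis of linear bilevel problems [17]. For smooth parametric optimization with inequality constraints, Günzel [6] later proved that the closure of the stationary point set is generically a topological manifold with boundary. He also showed that convex quadratic problems exhibit all generic local structures. Jongen and Shikhman [10] described generic bilevel feasible sets for $n=1$. On the global side, Basu, Ryan and Sankaranarayanan [1] represented every finite union of polyhedra as a linear image of a bilevel or complementarity feasible set; see [4] for a related result on Nash equilibria. These representations use additional variables and are not required to survive perturbations.

We ask which global shapes remain when the data are generic and both $n$ and $m$ are fixed. The terminology and the quoted theorems are collected in Appendix A. For compact polyhedral sets, $\cong$ means PL homeomorphic. Manifolds may have boundary and need not be connected.

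We call $P$ *bounded* if $Q$ is bounded, and *binding* if $F$ has no zero in $Q$. The latter means that every feasible point needs a nonzero multiplier, as happens in linear bilevel problems ($C=0$, $\gamma\ne0$). A nonempty compact polyhedral set $M$ is a *stable type for $(n,m)$* if, for some $p$ and $q$, there is a nonempty open set of bounded problems with $\mathcal F(P)\cong M$. If these problems can be chosen binding, $M$ is a *binding stable type*. No genericity assumption can exclude a stable type.

For a compact PL $n$-manifold $M$ let
$$\kappa(M)=\inf\{k\ge0: M\times[0,1]^k\text{ has a PL embedding in }\mathbb R^{n+k}\}.\tag{1.3}$$
Our main result, Theorem 2, states that *the binding stable types for $(n,m)$ are exactly the nonempty compact PL $n$-manifolds with $\kappa(M)\le m-1$*. Without the binding assumption, we determine the least number of lower level variables needed for a stable type to within one.

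Section 2 proves the necessary conditions. Section 3 shows how a topological type passes from special data to an open set of data. Section 4 constructs equilibrium constraints whose solution set contains a prescribed manifold. The classification follows in Section 5.

## 2. Structure of the Feasible Set

We shall write the feasible set as a fibre of a semialgebraic mapping and use the following standard observation.

**Lemma 1.** *Let $W$ be a $d$-manifold and let $\Phi:W\to\mathbb R^b$ be continuous and semialgebraic. For almost every $c$, the fibre $\Phi^{-1}(c)$ is empty or a $(d-b)$-manifold with boundary $\Phi^{-1}(c)\cap\partial W$.*

*Proof.* Almost every $c$ is interior to a member of the partition in Theorem A.1. For a small open cube $V$ around such a point, $\Phi^{-1}(c)\times V\cong\Phi^{-1}(V)$, and the latter set is open in $W$. Triangulate the fibre near one of its points, and let $L$ be the link of that point. By Theorem A.3 the join $L*S^{b-1}$ is a PL sphere or ball. So is $L$, because it is the link of a simplex in this join. Thus the fibre is a manifold, and the product structure gives its dimension and boundary. □

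Let $D=\{x:K(x)\ne\emptyset\}$. As in Robinson's normal map [12], we associate with $(x,\zeta)\in D\times\mathbb R^m$ the Euclidean projection $y$ of $\zeta$ onto $K(x)$, and put $z=(x,y)$, $\nu=\zeta-y$. This gives a semialgebraic bijection
$$D\times\mathbb R^m\to\Gamma:=\{(z,\nu):Bz\le\beta,\ \nu\in\mathcal N(z)\},\tag{2.1}$$
with inverse $\zeta=y+\nu$. It is a homeomorphism, since $K$ is continuous on $D$ by Hoffman's error bound. If the last column of $B$ is negative, the Slater condition holds for all $x$. In that case $D=\mathbb R^n$, and $(z,\nu)$ is jointly continuous in $(x,\zeta,B,\beta)$.

On $W=D\times\mathbb R^m\times\mathbb R_+$ define
$$\Phi_P(x,\zeta,\sigma)=\Big(F(z)+\nu,\ \max_i(a_iz-\alpha_i)+\sigma\Big).\tag{2.2}$$
If $p=0$, omit $\sigma$ and the last component. For $c=(c',c'')$, let $P_c$ arise from $P$ by subtracting $c'$ from $\gamma$ and adding $c''$ to every $\alpha_i$. Then
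$$\Phi_P^{-1}(c)\cong\mathcal F(P_c).\tag{2.3}$$

Part (1) of the next theorem implies [2, Theorem 3] and is a PL counterpart of [6, Theorem 2]. The other two parts are global.

**Theorem 1.** *For every $(n,m,p,q)$ there is a generic set of data on which $\mathcal F(P)$ is empty or has the following properties.*

(1) *It is a PL $n$-manifold. Its boundary consists of the feasible points with $x\in\partial D$ or with $a_iz=\alpha_i$ for some $i$.*

(2) *If $P$ is bounded, then $\kappa(\mathcal F(P))\le m$.*

(3) *If $P$ is bounded and binding, then $\kappa(\mathcal F(P))\le m-1$.*

*Proof.* Apply Theorem A.1 to the projection of $\{(P,z):z\in\mathcal F(P)\}$ to the data space. This splits the data into finitely many semialgebraic sets, on each of which the pair formed by $\mathcal F(P)$ and its asserted boundary has constant type. Being bounded and being binding are semialgebraic conditions. Hence the exceptional data form a semialgebraic set. If this set is null, so is its closure. By Fubini's theorem it therefore suffices to fix $A,B,C$ and prove the assertions for almost all $(\alpha,\beta,\gamma)$.

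(1) Unless $\beta$ lies on the boundary of the convex cone $\operatorname{range}B+\mathbb R_+^q$, the system $Bz\le\beta$ is infeasible or strictly feasible. In the second case $D$ is an $n$-dimensional convex polyhedron, so $W$ is a manifold. Its boundary is given by $x\in\partial D$ or $\sigma=0$. For every $(\alpha,\gamma)$, Lemma 1 and (2.3) give the assertion for almost all $P_c$. Fubini's theorem now gives it for almost all $(\alpha,\gamma)$.

(2) Fix $\alpha$ and $\beta$, and apply Theorem A.1 to the mapping $-Cz-\nu$ on
$$\{(x,\zeta)\in D\times\mathbb R^m:Az\le\alpha\}\subset\mathbb R^{n+m}.$$
The fibre over $\gamma$ is a copy of $\mathcal F(P)$. For almost every $\gamma$, the displayed set thus contains a copy of $\mathcal F(P)\times[0,1]^m$.

(3) The compact convex set $F(Q)$ misses the origin, so some rational vector $e$ satisfies $eF(z)>0$ on $Q$. It suffices to treat each of these countably many vectors separately. Put
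$$\Gamma_e=\{(z,\nu)\in\Gamma:z\in Q,\ e\nu=-1\}.$$
Let pr be the orthogonal projection onto $e^\perp$. We claim that $(z,\nu)\mapsto(x,\operatorname{pr}(y+\nu))$ is injective on $\Gamma_e$. For two points with the same image, the differences satisfy $\Delta\nu\in e^\perp$ and $\Delta y+\Delta\nu\in\mathbb Re$. Monotonicity of normal cones gives
$$0=\Delta\nu(\Delta y+\Delta\nu)\ge|\Delta\nu|^2.$$
Thus $\Delta\nu=0$ and $\Delta y\in\mathbb Re$. Both points maximize $\nu y$ on $K(x)$, so $\nu\Delta y=0$. Since $e\nu=-1$, we obtain $\Delta y=0$. Consequently compact semialgebraic subsets of $\Gamma_e$ embed in $\mathbb R^{n+m-1}$.

The mapping
$$\Psi(z,\nu)=F(z)+(eF(z))\,\nu$$
sends $\Gamma_e$ into $e^\perp$. Replacing $\gamma$ by $\gamma-c$ with $c\in e^\perp$ does not change $eF$, and the resulting feasible set is a copy of $\Psi^{-1}(c)$. By Theorem A.1, for almost every $c\in e^\perp$ its product with $[0,1]^{m-1}$ embeds in $\Gamma_e$, hence in $\mathbb R^{n+m-1}$. Fubini's theorem completes the proof. □

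## 3. Stability of the Topological Type

The problems constructed in Section 4 have degenerate constraint matrices. The following lemma will allow us to perturb them.

**Lemma 2.** *Let $W$ be a manifold, let $\Theta\subset\mathbb R^a$ be a compact cube of dimension $a$, and let $\Phi:W\times\Theta\to\mathbb R^b$ be continuous and semialgebraic. Suppose that $\Phi^{-1}(c)$ is compact for all $c$ in an open semialgebraic set $O$. For a nonempty compact polyhedral set $M$, put*
$$\mathcal G=\{(\theta,c)\in\Theta\times O:\Phi(\cdot,\theta)^{-1}(c)\cong M\}.$$
*If $\{c:(\theta_0,c)\in\mathcal G\}$ has positive measure for one $\theta_0\in\Theta$, then $\mathcal G$ has nonempty interior.*

*Proof.* By Theorem A.1 the set $\mathcal G$ is semialgebraic. If its interior is empty, some nonzero polynomial $R$ vanishes on it. Choose $\theta_1\in\Theta$ with $R(\theta_1,\cdot)\not\equiv0$, and put $\theta_\tau=(1-\tau)\theta_0+\tau\theta_1$.

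By Lemma 1 we can choose $c$ such that $(\theta_0,c)\in\mathcal G$, $R(\theta_1,c)\ne0$, and
$$X=\{(w,\tau)\in W\times[0,1]:\Phi(w,\theta_\tau)=c\}$$
is a compact manifold whose level $X_0=X\cap\{\tau=0\}$ is a full-dimensional submanifold of $\partial X$. Triangulate $X$ so that $\tau$ becomes a PL function (Theorem A.2). By Lemma A.1(2), all sufficiently small positive levels of $\tau$ are copies of $X_0\cong M$. Hence $(\theta_\tau,c)\in\mathcal G$ for small $\tau>0$. The polynomial $\tau\mapsto R(\theta_\tau,c)$ then vanishes on an interval but not at $1$, a contradiction. □

## 4. Construction of the Equilibrium Constraints

From now on let $k=m-1$, $y=(u,t)\in\mathbb R^k\times\mathbb R$ and $w=(x,u)$. Given a convex polyhedral function $h$ on $\mathbb R^{n+k}$, we use the lower level constraints $t\ge h(w)$ and the mapping
$$F(z)=C_0z+\gamma,\qquad C_0z=(-u,0),\qquad\gamma=(\gamma_u,\gamma_t),\quad\gamma_t>0.$$
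By the formula for the normal cone of an epigraph, $z$ solves the variational inequality if and only if $t=h(w)$ and $w$ belongs to the polyhedral set
$$S(h,\gamma)=\{w:(u-\gamma_u)/\gamma_t\in\partial_uh(w)\}.\tag{4.1}$$

We want $S(h,\gamma)$ to contain a given manifold. Polyhedral approximation of a smooth example does not suffice, because the new kinks can change the topology of (4.1). Instead, for $k\ge1$ we write $u=(s,v)\in\mathbb R\times\mathbb R^{k-1}$, hold $v$ in place by a kink of $h$, and let $s$ follow a staircase. Replacing a hypersurface by a zigzag is in the spirit of the wrinkled embeddings of [5]. For $k=1$, everything concerning $v$ is void.

We first put the manifold in a suitable position.

**Lemma 3.** *Let $M$ be a compact PL $n$-manifold with $\kappa(M)\le k$, where $k\ge1$. There exist a closed smooth $n$-manifold $Y\subset\mathbb R^{n+k}$ whose triangulation contains a copy of $M$, a bounded open set $U\supset Y$, and smooth compactly supported mappings $G:\mathbb R^{n+k}\to\mathbb R$ and $H:\mathbb R^{n+k}\to\mathbb R^{k-1}$ with the following properties.*

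(a) *On $U$ we have $\partial_vG=0$, $\partial_sH=0$, and $\partial_vH$ is the identity matrix.*

(b) *$Y=\{w\in U:G(w)=0,\ H(w)=0\}$.*

(c) *The zeros of $\nabla_xG$ on $Y$, called flat points, are finite in number and have distinct $s$-coordinates. Near a flat point $w^*=(x^*,s^*,v^*)$ we have $G=\pm(s-\psi(x))$, where $x^*$ is the only critical point of $\psi$.*

*Proof.* The closed PL manifold $Y=\partial(M\times[0,1])$ contains $M$. It has a collar in $M\times[0,1]$, so $Y\times\mathbb R^k$ is PL homeomorphic to an open subset of $\mathbb R^{n+k}$. By Theorem A.5, $Y$ has a compatible smooth structure and a smooth embedding in $\mathbb R^{n+k}$ with trivial normal bundle. By Theorem A.6 we may take this embedding to be $(\pi,\phi)$, where $\pi=(x,s):Y\to\mathbb R^{n+1}$ is an immersion.

After two small perturbations [8], $s$ is a Morse function with distinct critical values and $\pi$ is real analytic. The fibres of $x:Y\to\mathbb R^n$ are then finite. Otherwise, choose a nonisolated point of a fibre with largest $s$-coordinate. The sheet of $\pi(Y)$ through it has a local analytic equation, which must vanish on an interval in the $s$-direction. This gives nonisolated points with larger $s$-coordinate, a contradiction.

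Since $Y$ is orientable, $\pi$ extends to a local diffeomorphism $Y\times(-1,1)\to\mathbb R^{n+1}$. We use $(x,s)$ as local coordinates on its domain and identify $Y$ with $Y\times\{0\}$. Near a critical point of $s|_Y$, the hypersurface $Y$ is a graph $s=\psi(x)$. Choose the sign of $\pm(s-\psi(x))$ to agree with that of the coordinate on $(-1,1)$. A partition of unity joins these functions to that coordinate and gives a defining function $G$ of $Y$ as in (c).

Next we make $\phi$ locally independent of $s$. Because the fibres of $x|_Y$ are finite, each point $o\in Y$ is interior to an arbitrarily small coordinate box $V\times[s',s'']$ for which $\overline V\times\{s',s''\}$ misses $Y$. Choose a bump function $\chi_o(x)\ge0$ supported in $V$ and positive at $o$, and extend it by zero outside the box. Near $Y$ this extension is smooth and satisfies $\partial_s\chi_o=0$. Finitely many of these functions have positive sum on $Y$. With this finite family put
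$$\tilde\phi=\sum_o\chi_o\,\phi(o)\Big/\sum_o\chi_o .$$
Then $\partial_s\tilde\phi=0$ near $Y$, and $\tilde\phi$ is uniformly close to $\phi$ on $Y$ if the boxes are small. As $\pi|_Y$ is an immersion, the pairs of distinct points of $Y$ with the same image form a compact set. These pairs are separated by $\phi$, hence by $\tilde\phi$. Thus $(\pi,\tilde\phi)$ embeds $Y$.

The mapping $(o,v_0)\mapsto(\pi(o),\tilde\phi(o)+v_0)$ is therefore a diffeomorphism from a neighbourhood of $Y$ in $Y\times(-1,1)\times\mathbb R^{k-1}$ onto an open set $U$. On $U$ put $G=G(o)$ and $H=v_0$. Finally, shrink $U$ and extend both mappings with compact support. □

We keep these objects and fix some constants. On the manifold $N=\{w\in U:H(w)=0\}$, the functions $(x,s)$ are local coordinates. Let $N_1$ be a compact neighbourhood of $Y$ in $N$. Choose $\rho>0$ such that

- the closed $3\rho$-neighbourhood of $N_1$ lies in $U$;
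- the formula in (c) holds within distance $3\rho$ of each flat point;
- the levels $s^*$ of the flat points are more than $3\rho$ apart.

Choose $T$ with $U\subset\{|s|<T\}$. Let $e_0,\dots,e_{k-1}$ be the vertices of a simplex in $\mathbb R^{k-1}$ containing the ball of radius $1+2T\sup|\partial_vG|$ about the origin. Fix $\varepsilon\in(0,1)$ so small that everywhere
$$\varepsilon|\partial_sG|\le\tfrac12,\qquad \varepsilon|G|\le\tfrac\rho4,\qquad \varepsilon|e_i\partial_sH|\le\tfrac\rho4,\tag{4.2}$$
and that the Hessians of $2T\varepsilon G$ and $\varepsilon e_iH$ have norm at most $1/4$.

For $0<\eta<\rho/4$ choose a sequence
$$-T=s_0<r_1<s_1<\dots<r_l<s_l=T$$
as follows. Each flat level $s^*$ is one of the $r_j$ if the sign in (c) is $+$, and one of the $s_j$ if it is $-$. Its two neighbours in the sequence are $s^*\pm\eta$. All other gaps are smaller than $\varepsilon\eta$. Inserting extra points achieves the required parities. Put
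$$\bar\vartheta_j(x,v)=r_j-\varepsilon G(x,r_j,v),\qquad \bar E(w)=\max_{1\le j\le l}\min\{s_j-s,\ s-\bar\vartheta_j(x,v)\}.\tag{4.3}$$
By (4.2), the $\bar\vartheta_j$ increase strictly with $j$. We call $s_j-s$ and $s-\bar\vartheta_j$ the *branches* of $\bar E$. A branch is *relevant* at a zero of $\bar E$ if both the branch and the minimum containing it vanish there.

**Lemma 4.** *If $\eta$ is small enough, then $\bar\Omega=\{w\in N_1:G\bar E\le0\}$ lies in the interior of $N_1$, and there is a smooth vector field $\xi$ on $N$ such that*

(1) *the derivative $\xi G$ is positive on $\bar\Omega$;*

(2) *at each zero of $\bar E$ in $N_1$, every relevant branch has positive derivative along $\xi$.*

*Proof.* Note that $\bar E\ge0$ if and only if $\bar\vartheta_j\le s\le s_j$ for some $j$. The same equivalence holds with strict inequalities.

*Location of $\bar\Omega$.* The function $r\mapsto r-\varepsilon G(x,r,v)$ has slope between $1/2$ and $3/2$. If $\varepsilon G(w)>2\eta$, take $j$ with $s_{j-1}\le s<s_j$. Then $r_j\le s+\eta$, so $\bar\vartheta_j<s$ and $\bar E>0$. If $\varepsilon G(w)<-2\eta$, every $j$ with $s_j\ge s$ has $r_j\ge s-\eta$ and hence $\bar\vartheta_j>s$. Then $\bar E<0$. Therefore
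$$\varepsilon|G|\le2\eta\quad\text{on }\bar\Omega.\tag{4.4}$$
For small $\eta$ this places $\bar\Omega$ in any prescribed neighbourhood of $Y$, in particular in the interior of $N_1$. It also shows that, outside the balls of radius $\rho$ about the flat points, $|\nabla_xG|$ has a positive lower bound on $\bar\Omega$ independent of small $\eta$.

*The flat points.* In the ball of radius $\rho$ about $w^*$, the points of $N$ with $\nabla_xG=0$ are $(x^*,s,v^*)$. Only indices with $|r_j-s|\le\rho$ affect the sign of $\bar E$ at these points. For such indices $G(x^*,r_j,v^*)=\pm(r_j-s^*)$, which has modulus at least $\eta$ unless $r_j=s^*$. The choice of the gaps gives the following.

- For the sign $+$, write $s^*=r_i$. Then $\bar\vartheta_i=s^*$, while $\bar\vartheta_j<s_{j-1}$ for $j>i$ and $\bar\vartheta_j>s_j$ for $j<i$.
- For the sign $-$, write $s^*=s_i$. Then $\bar\vartheta_j<s_{j-1}$ for $j\le i$ and $\bar\vartheta_j>s_j$ for $j>i$.

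In both cases $\bar E(x^*,s,v^*)$ has the sign of $G(x^*,s,v^*)$. So the flat points are the only zeros of $\nabla_xG$ in $\bar\Omega$. Moreover, exactly one branch is relevant at $w^*$, namely $s-\bar\vartheta_i$ in the first case and $s_i-s$ in the second.

*The vector field.* Choose a smooth $\chi\ge0$ that is positive at the flat points. Take its support so close to them that (c) applies and no other branch is relevant there. In the coordinates $(x,s)$ put
$$\xi=\Big(\nabla_xG,\ -\tfrac\varepsilon2|\nabla_xG|^2+\chi\,\partial_sG\Big).$$
Then $\xi G=(1-\frac\varepsilon2\partial_sG)|\nabla_xG|^2+\chi(\partial_sG)^2$, which proves (1).

If $s-\bar\vartheta_j$ is relevant at $w$, then $|r_j-s|\le2\varepsilon|G(w)|\le4\eta$. For small $\eta$ it follows that
$$\nabla_xG(x,r_j,v)\,\nabla_xG(w)\ge\tfrac34|\nabla_xG(w)|^2.$$
Indeed, the two gradients coincide if $w$ is within $\rho$ of a flat point, and elsewhere we use the lower bound on $|\nabla_xG|$. Since $\partial_vG=0$ on $U$, every relevant branch of either kind has derivative at least $\frac\varepsilon4|\nabla_xG|^2+\chi>0$ along $\xi$. □

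We now turn the staircase into a set of equilibria.

**Lemma 5.** *Let $M$ be a compact PL $n$-manifold with $\kappa(M)\le k$, where $k\ge0$. There is a convex polyhedral function $h$ such that, for every $\gamma$ near $(0,1)$, the set $S(h,\gamma)$ contains a polyhedral copy of $M$.*

*Proof.* If $k=0$, take $h=0$; then $S(h,\gamma)=\mathbb R^n$. Otherwise fix $\eta$, the sequence and $\xi$ as in Lemma 4.

*The function $h$.* For $0\le j\le l$ and $0\le i\le k-1$, consider
$$\bar f_j(x,v)=\tfrac14|(x,v)|^2-\sum_{a=1}^j(s_a-s_{a-1})\bar\vartheta_a(x,v),\qquad \bar g_{ji}(x,v)=\tfrac14|(x,v)|^2+\varepsilon e_iH(x,s_j,v).$$
Their Hessians have eigenvalues in $[1/4,1]$. Take a box containing the projection of $U$ to the $(x,v)$-space, and a finite $\delta$-dense subset of this box. Let $f_j$ and $g_{ji}$ be the maxima of the tangent planes of $\bar f_j$ and $\bar g_{ji}$ at the points of this subset.

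The error of a tangent plane at distance $r$ lies between $r^2/8$ and $r^2/2$. Hence a plane that is active at a point of the box is based within distance $2\delta$ of that point. It follows that values and active gradients converge uniformly on the box as $\delta\to0$. It also follows that two approximations agree at a point whenever the smooth functions agree within distance $3\delta$ of it. Put
$$g_j=\max_ig_{ji},\qquad h_j(w)=s_js+f_j(x,v)+g_j(x,v),\qquad h=\max_jh_j .$$
Below, $o(1)$ refers to $\delta\to0$ and $\gamma=(\gamma_s,\gamma_v,\gamma_t)\to(0,0,1)$. We call two functions *close* if their difference and its local Lipschitz constants are uniformly $o(1)$.

*The variable $v$.* Call $j$ *near* to $w$ if $|s_j-s|\le2\rho$. Let $w$ be within $\rho/2$ of $N_1$. By (a), the functions $\bar g_{ji}$ with near $j$ and fixed $i$ agree within distance $\rho/2$ of $(x,v)$. So $g_{ji}(x,v)$ does not depend on the near index $j$, and the equations
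$$\varepsilon(e_i-e_0)H_\delta(w)=g_{ji}(x,v)-g_{j0}(x,v),\qquad i=1,\dots,k-1,$$
define a PL mapping $H_\delta$ close to $H$.

For $w=(x,s,v)\in N_1$ and $|v'-v|\le\rho/4$ we have $H(x,s,v')=v'-v$. By the contraction principle, exactly one such $v'$ solves $H_\delta(x,s,v')=0$. Put $\iota(w)=(x,s,v')$. The identity $v'-v=(H-H_\delta)(\iota(w))$ shows that $\iota$ is close to the inclusion. In the coordinates $(x,s)$ its graph is locally polyhedral, so $\iota$ is PL. It is injective, since $v=v'-H(\iota(w))$.

At $\iota(w)$, all the functions $g_{j0},\dots,g_{j,k-1}$ with near $j$ are equal. Hence $\partial_v(f_j+g_j)$ contains the vectors $v'+\varepsilon(e_i+\omega)+o(1)$ for all $i$, where $\omega$ is independent of $i$ and $|\omega|\le2T\sup|\partial_vG|$. By the choice of the $e_i$, their convex hull contains the ball of radius $\varepsilon/2$ about $v'$. Thus
$$(v'-\gamma_v)/\gamma_t\in\partial_v(f_j+g_j)(x,v')\quad\text{for all near }j.\tag{4.5}$$

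*The variable $s$.* Put $s_j'=\gamma_ts_j+\gamma_s$ and $\vartheta_j=(f_{j-1}-f_j)/(s_j-s_{j-1})$. The functions $\vartheta_j$ are close to the $\bar\vartheta_j$, so on the box they increase strictly with $j$. On $N_1$ define
$$E(w)=\max_{1\le j\le l}\min\{s_j'-s,\ s-\vartheta_j(x,v')\},\qquad Z=\{w\in N_1:E(w)=0\}.$$
We claim that $\iota(Z)\subset S(h,\gamma)$. At $\iota(w)$ we have
$$h_j-h_{j-1}=(s_j-s_{j-1})(s-\vartheta_j)+g_j-g_{j-1}.$$
If $|r_j-s|\le\rho$, both indices are near and $g_j=g_{j-1}$. Otherwise (4.2) gives
$$|s-\vartheta_j|\ge\tfrac34\rho-o(1),\qquad |g_j-g_{j-1}|\le\tfrac\rho4(s_j-s_{j-1})+o(1).$$
In either case $h_j-h_{j-1}$ has the sign of $s-\vartheta_j$. Therefore $h=h_j$ whenever $\vartheta_j\le s\le\vartheta_{j+1}$.

Let $w\in Z$, and let $j$ attain the maximum in $E(w)$. Then $\vartheta_j\le s\le s_j'$, with at least one equality. In particular $|r_j-s|\le\rho/2$, so $1<j<l$ and the indices $j-1,j$ are near.

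- If $s=s_j'$, nonpositivity of term $j+1$ gives $s\le\vartheta_{j+1}$. Hence $h=h_j$ and $(s-\gamma_s)/\gamma_t=s_j$.
- If $s=\vartheta_j$, nonpositivity of term $j-1$ gives $s\ge s'_{j-1}$. Hence $h=h_{j-1}=h_j$ and $(s-\gamma_s)/\gamma_t\in[s_{j-1},s_j]$.

The convex set $\partial_uh$ contains $\{s_i\}\times\partial_v(f_i+g_i)$ for every active piece $h_i$. Together with (4.5), this proves the claim.

*The type of $Z$.* The function $E$ is PL in $(x,s)$, and its branches are close to those of $\bar E$. Near a zero of $\bar E$, only the relevant branches enter the formula for $E$. By Lemma 4 and compactness, the following therefore hold for small $\delta$ and $\gamma$ near $(0,1)$:

- the compact set $\Omega=\{w\in N_1:GE\le0\}$ lies in the open set $N_2=\operatorname{int}N_1\cap\{\xi G>0\}$;
- near $Z$, the function $E$ increases along $\xi$ at a rate bounded below by a positive constant.

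Thus each orbit of $\xi|_{N_2}$ meets each of $Y$ and $Z$ at most once, and $G$ and $E$ change sign from negative to positive there. An orbit that meets one of the two sets also meets the other. Otherwise a half-orbit would stay in $\Omega$ for all time, which is impossible because $G$ is bounded and $\xi G$ has a positive minimum on $\Omega$.

Projection along the orbits onto $Y$ is a smooth mapping near $Z$, and the kernel of its derivative is spanned by $\xi$. We have shown that it restricts to a homeomorphism $Z\to Y$. Triangulate $Z$ by simplices that are affine in $(x,s)$. The Lipschitz function $E$ vanishes on each simplex and increases at a definite rate along $\xi$. So the distance of $\xi$ from the direction space of a simplex is bounded below on its relative interior, and hence on the closed simplex. The projection is therefore a smooth embedding on every simplex. By Theorem A.4, $Z$ is PL homeomorphic to $Y$. Hence $\iota(Z)$ contains a polyhedral copy of $M$. □

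## 5. The Generic Types of Linear ECOP

It remains to cut $M$ out of $S(h,\gamma)$ by linear upper level constraints and to pass to an open set of data. The cut uses the familiar fact that a lower level epigraph can express reverse convex constraints; compare [1]. Here we obtain it without adding a variable.

**Theorem 2.** *Let $n,m\ge1$, and let $M$ be a nonempty compact polyhedral set. The following conditions are equivalent.*

(1) *For some $p$ and $q$ there is a nonempty open set of data of (1.1) on which $Q$ is bounded, $Cz+\gamma$ has no zero in $Q$, and $\mathcal F(P)\cong M$.*

(2) *$M$ is a PL $n$-manifold, and $M\times[0,1]^{m-1}$ has a PL embedding in $\mathbb R^{n+m-1}$.*

*Proof.* A nonempty open set meets the generic set of Theorem 1, so (1) implies (2). Assume (2), and take $h$ from Lemma 5 with $k=m-1$. We apply Lemma 2 three times.

*A nonconvex cut.* By Lemma 1 and (2.3) with $p=0$, for almost every $\gamma$ near $(0,1)$ the set $S=S(h,\gamma)$ is an $n$-manifold without boundary. Fix such a $\gamma$ and a polyhedral copy $M'\subset S$ of $M$. The distance to $M'$ in the maximum norm is a minimum of finitely many convex polyhedral functions $d_i$. It thus equals $h''-h'$, where
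$$h''=\sum_id_i,\qquad h'=\max_i\sum_{j\ne i}d_j$$
are convex polyhedral. By Lemma A.1(1), for all small $c>0$,
$$S(h,\gamma)\cap\{h''-h'\le c\}\cong M.\tag{5.1}$$

Let the coefficients of the affine pieces of $h'$ and $h''$ vary in a cube so small that $h''-h'$ remains uniformly coercive. Apply Lemma 2 to the mapping $h''(w)-h'(w)+\sigma$ on $S\times\mathbb R_+$. It follows that (5.1) holds for some $h',h''$ with rational coefficients and coercive difference, and for all $c$ in an open interval with rational endpoints.

These choices depend on $\gamma$, but there are only countably many of them. We can therefore fix one pair $h',h''$ for which (5.1) holds on a set of $(\gamma,c)$ of positive measure, with $\gamma_t>0$.

*Linear upper level constraints.* For $\tau\in[0,1]$, use the lower level constraints $t\ge h+\tau h'$, written with one inequality for each pair of affine pieces. The last column of their matrix is negative. Hence, in the coordinates (2.1), the mapping
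$$(x,\zeta,\sigma,\tau)\mapsto\big(-C_0z-\nu,\ h''(w)-h'(w)+\sigma\big)$$
is continuous and semialgebraic on $\mathbb R^{n+m}\times\mathbb R_+\times[0,1]$. Its fibres over points $(\gamma,c)$ with $\gamma_t>0$ are compact, by coercivity. Lemma 2 with $\theta_0=0$ gives a number $\tau>0$ and a bounded open set of such points on which
$$S(h+\tau h',\gamma)\cap\{h''-h'\le c\}\cong M.$$
Every equilibrium satisfies $t=h+\tau h'$. At an equilibrium, the cut is therefore equivalent to
$$\tau^{-1}\big(h(w)+\tau h''(w)-t\big)\le c.\tag{5.2}$$
This is a finite system of linear inequalities, which we take as upper level constraints. We add the inequalities $\pm z_i-L\le c$, with $L$ so large that they remove none of the points under consideration. Fixing a point of the open set, we obtain data $P^0$ such that $\mathcal F(P^0_c)\cong M$ for all shifts $c\in\mathbb R^{m+1}$ near zero.

*An open set of data.* Let $\Theta$ be a small cube about $P^0$ in the full data space, and let $O$ be a small open cube about $0\in\mathbb R^{m+1}$. For $P\in\Theta$ and $c\in O$, the polyhedra $Q$ of the problems $P_c$ are uniformly bounded, the last component of $F$ is positive on them, and the last column of $B$ is negative. So these problems are bounded and binding, and (2.2) satisfies the assumptions of Lemma 2. We conclude that $\mathcal F(P_c)\cong M$ on a nonempty open set of pairs $(P,c)$. Since $(P,c)\mapsto P_c$ is an open mapping, (1) follows. □

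**Remark 1.** The proof of Theorem 1 varies only $\alpha,\beta,\gamma$, and in the last step above we may keep $C=C_0$ fixed. Theorem 2 therefore also holds within the space of data with $C=C_0$. There the equilibria are the Karush-Kuhn-Tucker points of the quadratic problem $\min\{\gamma y-\frac12|u|^2:y\in K(x)\}$.

We now drop the binding assumption.

**Corollary 1.** *Let $M$ be a nonempty compact PL $n$-manifold. Let $\mu(M)$ be the least $m$ for which $M$ is a stable type for $(n,m)$, with $\mu(M)=\infty$ if there is none. Then*
$$\kappa(M)\le\mu(M)\le\kappa(M)+1.$$
*Moreover, every stable type for some $(n,m)$ is a binding stable type for $(n,n+2)$.*

*Proof.* The inequalities follow from Theorem 1(2) and Theorem 2. A stable type is a manifold $M$ with $\kappa(M)<\infty$, so the smooth manifold $Y$ of Lemma 3 has stably trivial normal bundle. Embed $Y$ in $\mathbb R^{2n+1}$. The normal bundle then has rank greater than $n$ and is thus trivial. A tubular neighbourhood and Theorem A.4 give $\kappa(M)\le n+1$, and Theorem 2 applies. □

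**Corollary 2.** *For $n=2$, $m\ge2$, and for $n=3$, $m\ge3$, the stable types are exactly the nonempty compact orientable PL $n$-manifolds.*

*Proof.* Finiteness of $\kappa(M)$ implies orientability. Conversely, a compact orientable manifold lies in its double. Closed orientable surfaces embed smoothly in $\mathbb R^3$, and closed orientable $3$-manifolds embed smoothly in $\mathbb R^5$ [7]. The normal bundles are trivial, in the second case because the Euler class vanishes. Hence $\kappa(M)\le n-1$, and Theorem 2 applies. □

Finally we show that both values in Corollary 1 occur.

**Example 1.** In [2, Example 2], where $n=m=1$, the feasible set is the disjoint union of a polygon and a segment, and this persists under perturbation. For this type $\mu=\kappa=1$. So the binding assumption cannot be omitted from Theorem 2(1).

Two disjoint circles also have $\kappa=1$. For generic data with $n=m=1$, however, the feasible set lies in the union of the boundary of a convex planar set and one chord of that set. Such a union contains no two disjoint circles. Hence $\mu=2$ for this type.

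**Conclusion.** For bounded binding problems, the stable types of the feasible set are characterized for every $n$ and $m$ by one embedding condition. For general bounded problems, the same condition determines the required number of lower level variables to within one, and we do not have an exact criterion. The construction uses upper level constraints that involve $y$, and it gives no explicit bound on the number of constraints.

## Appendix A

We refer to [3] for semialgebraic geometry and to [13] for PL topology.

**Definition A.1.** A *polyhedral set* is a finite union of closed convex polyhedra. A *convex polyhedral function* is a maximum of finitely many affine functions. For semialgebraic sets, $X\cong X'$ means that there is a semialgebraic homeomorphism between them. A semialgebraic set is a *$d$-manifold* if it is locally semialgebraically homeomorphic to open subsets of a closed half-space of $\mathbb R^d$. A *closed* manifold is compact and has no boundary.

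**Theorem A.1** (Hardt; see [3, Section 9.3]). *Let $\Phi:W\to\mathbb R^b$ be continuous and semialgebraic. There is a finite partition of $\mathbb R^b$ into semialgebraic sets $V$ such that $\Phi^{-1}(V)\cong\Phi^{-1}(c)\times V$ for $c\in V$, with $\Phi$ corresponding to the projection onto $V$. These trivializations can be chosen to respect a given semialgebraic subset of $W$.*

**Theorem A.2** ([15, Chapter II]). *Let $f$ be a continuous semialgebraic function on a compact semialgebraic set $X$. There is a semialgebraic homeomorphism from a finite simplicial complex onto $X$ whose composition with $f$ is affine on each simplex.*

**Theorem A.3** (Shiota and Yokoi [16]). *If relatively open semialgebraic subsets of two polyhedral sets are semialgebraically homeomorphic, then they are PL homeomorphic.*

In particular, a polyhedral set is a manifold in the sense of Definition A.1 exactly when it is a PL manifold. Also, a compact polyhedral set with a semialgebraic embedding in $\mathbb R^d$ has a PL embedding there. To see this, triangulate the distance to the image on a large cube, and apply Theorem A.3 to the cube and to the image.

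**Theorem A.4** (Whitehead; see [11]). *Every smooth manifold has a smooth triangulation, that is, a homeomorphism from a locally finite simplicial complex that is a smooth embedding on each closed simplex. Any two such complexes are PL homeomorphic.*

A smooth structure on a PL manifold is *compatible* if some PL triangulation is a smooth triangulation.

**Theorem A.5** (Cairns–Hirsch product theorem; see [9, Part I]). *Let $Y$ be a closed PL manifold, and let $Y\times\mathbb R^k$ carry a compatible smooth structure. Then $Y$ has a compatible smooth structure whose product with $\mathbb R^k$ is diffeomorphic to the given one.*

**Theorem A.6** (Gromov; Rourke and Sanderson [14, Section 4]). *Let a closed smooth $n$-manifold be embedded in $\mathbb R^{n+1}\times\mathbb R^r$ with $r$ independent normal vector fields. Then the embedding is isotopic to one whose projection to $\mathbb R^{n+1}$ is an immersion.*

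**Lemma A.1.** *Let $f\ge0$ be a PL function with compact sublevel sets on a PL manifold $X$, and suppose that $X_0=f^{-1}(0)$ is a PL manifold. For all small $c>0$ the following hold.*

(1) *If $\partial X=\emptyset$ and $\dim X_0=\dim X$, then $\{f\le c\}\cong X_0$.*

(2) *If $X_0\subset\partial X$ and $\dim X_0=\dim X-1$, then $\{f=c\}\cong X_0$.*

*Proof.* For small $c$, the set $\{f\le c\}$ is a regular neighbourhood of $X_0$ with frontier $\{f=c\}$. Any two regular neighbourhoods are related by a PL homeomorphism of $X$ [13, Chapter 3]. In case (1), one regular neighbourhood is $X_0$ with an outer collar attached, and this is a copy of $X_0$. In case (2), attach an outer collar to $X_0$ inside $\partial X$ to obtain $X_0^+$. Then $X_0^+\times[0,1]$, taken in a collar of $\partial X$, is a regular neighbourhood. Its frontier $(X_0^+\times\{1\})\cup(\partial X_0^+\times[0,1])$ is a copy of $X_0$. □
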